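# The Price of Interruption in Feature Group Sequencing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy sequencing of costly feature groups attains a fraction $1-e^{-\gamma B/K}$ of the best value of cost $K$, but only at budgets $B$ where a group has just been completed. We ask what becomes of this bound when it must hold at *all* budgets $B\ge 4K$, the widest range possible. The answer is that the exponent is halved. For $\gamma$-approximately submodular objectives, one sequence computable in polynomial time attains $1-e^{-\gamma(B/(2K)-\varepsilon)}$ for all $B\ge4K$. Replacing $-\varepsilon$ by $+\varepsilon$ is impossible with subexponentially many value queries. At $B=4K$, this raises the guarantee of Hu, Grubb, Bagnell and Hebert from $1-e^{-\gamma^2/(1+\gamma)}$ to $1-e^{-2\gamma}-\varepsilon$ and removes their assumption on the costs. For every cost factor $C\ge4$, the best efficient ratio is asymptotic to $\gamma\,(C+\sqrt{C^2-4C})/2$ as $\gamma\to0$. We also give an all-budget bound for linear prediction in terms of the smallest eigenvalue of the covariance.

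## 1 INTRODUCTION AND BACKGROUND

An anytime linear predictor computes feature groups in a fixed order. When interrupted, it predicts from the groups that are finished, so the time spent on an unfinished group is lost. This paper determines how much that loss costs an efficient sequencing algorithm.

Formally, let $N$ be a set of $J$ groups with positive additive costs $c$. Let $F$ be a monotone objective with $F(\emptyset)=0$, such as the explained variance. Write $F(A\mid S)=F(S\cup A)-F(S)$ and $\mathrm{OPT}(K)=\max_{c(O)\le K}F(O)$. For a sequence $G$, let $G_{\langle B\rangle}$ be its longest prefix of cost at most $B$. Following Hu et al. (2016), we call $F$ *$\gamma$-approximately submodular*, for $0<\gamma\le1$, if
$$F(x\mid S)\ge\gamma F(x\mid S')\qquad\text{for all } x\in N \text{ and } S\subseteq S'.\tag{1}$$
The case $\gamma=1$ is submodularity.

Hu et al. give three results.

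- Cost-sensitive greedy selection attains $(1-e^{-\gamma B/K})\mathrm{OPT}(K)$ whenever $B$ is the completion time of a group. This builds on Streeter and Golovin (2008) and Das and Kempe (2011).
- No sequence can in general be competitive with $\mathrm{OPT}(K)$ at every budget $CK$ if $C<4$.
- Their Doubling Algorithm attains $(1-e^{-\gamma^2/(1+\gamma)})\mathrm{OPT}(K)$ at budget $4K$, on instances they call doubling capable.

The first result is a whole curve, valid at special budgets. The third is a single, much weaker number, valid at all budgets. We ask: *what curve can an efficient algorithm guarantee at all budgets $B\ge 4K$?*

Neither interruption nor efficiency alone forces a loss against the greedy curve. With unlimited computation, concatenating optimal sets for budgets $2^j$ attains all of $\mathrm{OPT}(K)$ at budget $4K$. This is the doubling argument of contract scheduling and online bidding (Russell and Zilberstein, 1991; Chrobak et al., 2008). If instead $B\ge K$ is known and $F$ is submodular, the ratio $1-e^{-B/K}-\varepsilon$ is attainable in polynomial time (Feldman and Kuhnle, 2025). Doubling such a fixed-budget algorithm gives the exponent $B/(4K)$. We show that the right exponent is $B/(2K)$.

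Other work on unknown budgets studies different models. Kawase et al. (2018) and Klimm and Knaack (2022) obtain constant ratios when an item that overflows the budget can be discarded for free, which elapsed time does not allow. Bienkowski et al. (2026) beat greedy for unit costs, using unlimited computation.

Our algorithm combines doubling with partial enumeration (Sviridenko, 2004), applied to the most expensive items as in Kulik et al. (2011). Our lower bound combines a hidden-set construction in the style of Nemhauser and Wolsey (1978) and Harshaw et al. (2019) with the exponentially valuable items of Hu et al. The numbers $(C\pm\sqrt{C^2-4C})/2$ are familiar from online bidding (Angelopoulos et al., 2020). To our knowledge, the interaction of these two obstructions has not been studied.

**Contributions**

- We attain the exponent $\gamma(B/(2K)-\varepsilon)$ for all $B\ge4K$ and arbitrary costs (Theorem 3.2).
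- We prove a matching query lower bound for every $\gamma$ (Theorem 4.1).
- We determine the best ratio at every cost factor $C\ge4$, to first order in $\gamma$ (Theorems 4.1 and 4.4).
- For explained variance, we approach the same exponent with an eigenvalue in place of the constant in (1) (Theorem 5.1).

## 2 STAGED GREEDY METHOD

The algorithm has two parameters, $\eta\in[1/2,1)$ and an integer $k\ge1$. For $j\in\mathbb Z$, stage $j$ has deadline $T_j=\eta^{-j}$ and allowance $\ell_j=T_j-T_{j-1}=(1-\eta)T_j$.

> **Algorithm 1: Staged Greedy**
>
> Set $S_j=\emptyset$ while $\ell_j<\min_x c(x)$, and $S_j=N$ once $\ell_j\ge c(N)$. For each stage $j$ in between:
>
> 1. For every *seed* $A\subseteq N$ with $|A|\le k$ and $c(A)\le\ell_j$, and every *cap* in $\{c(x):x\in N\}$, perform the following *run*.
>    - Start from $U=S_{j-1}\cup A$.
>    - Among groups $x\notin U$ whose cost is at most the cap, select one maximizing $F(x\mid U)/c(x)$.
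>    - Stop if there is none, or if adding it would make $c(U\setminus S_{j-1})>\ell_j$. Otherwise add it and select again.
> 2. Let $S_j$ be the final set of largest value among these runs.
>
> Output the sequence $G$ that lists the sets $S_j\setminus S_{j-1}$ in order of $j$.

Each stage makes $O(J^{k+3})$ queries. For fixed $\eta$, the number of stages is $O(1+\log(c(N)/\min_x c(x)))$.

Since $c(S_j)\le T_j$, it suffices to analyze the deadlines. If $T_j\le B<T_{j+1}$ and $B\ge K/(\eta(1-\eta))$, then
$$S_j\subseteq G_{\langle B\rangle},\qquad T_j\ge\eta B,\qquad \ell_j\ge K.\tag{2}$$
Thus $\eta=1/2$ corresponds to the cost factor $4$.

Unused allowance will be controlled by $\delta_k=\sum_{i\ge0}\min(\eta^i,1/k)$, which is $O(k^{-1}\log k)$ for fixed $\eta$. We write $y^+=\max(y,0)$.

## 3 THEORETICAL ANALYSIS

In this section $F$ satisfies (1). The main lemma says that once a set fits into one stage, essentially all of the elapsed time has counted towards matching it.

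**Lemma 3.1 (main).** *Let $\eta=1/2$ and $512\,\delta_k\le\varepsilon$. For every nonempty set $O$ and every stage $j$ with $c(O)\le\ell_j$,*
$$F(O)-F(S_j)\le e^{-\gamma(T_j/c(O)-\varepsilon)}F(O).$$

Together with (2), this gives the main theorem.

**Theorem 3.2.** *For every $\varepsilon\in(0,1/2)$ there is $k=O(\varepsilon^{-1}\log\varepsilon^{-1})$ such that Algorithm 1 with $\eta=1/2$ satisfies*
$$F(G_{\langle B\rangle})\ge\Big(1-e^{-\gamma\left(\frac{B}{2K}-\varepsilon\right)}\Big)\mathrm{OPT}(K)\qquad\text{for all }K>0\text{ and }B\ge4K.$$

The algorithm does not need to know $\gamma$. For $\gamma=1$ and $B=4K$, the ratio exceeds $0.864$ when $\varepsilon$ is small. The bound of Hu et al. is $0.393$, and doubling Sviridenko's algorithm gives $0.632$. For small $\gamma$, the ratio improves from about $\gamma^2$ to about $2\gamma$.

The difficulty is that the early stages may be too short for the expensive groups of $O$. Ignoring all stages shorter than $K$ would lose half of the exponent at $B=4K$. We show that either these stages made progress anyway, or the expensive groups repay the loss once they fit.

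**Notation.** If $|O|\le k$, then $O$ is a seed in stage $j$ and $F(S_j)\ge F(O)$. Otherwise let $L$ consist of the $k$ most expensive groups of $O$, and let $M=O\setminus L$. Measure costs in units of $c(M)$, and set
$$a=\frac{c(L)}{c(M)},\qquad s_i=\frac{\ell_i}{c(M)},\qquad \nu=\max_{x\in M}\frac{c(x)}{c(M)},\qquad \sigma_i=(s_i-\nu)^+.$$
Then $\nu\le\min(1,a/k)$ and $s_j\ge1+a$. In particular,
$$\sum_{i\le j}(s_i-\sigma_i)=\sum_{i\le j}\min(s_i,\nu)\le\delta_k s_j.\tag{3}$$
Let
$$V=F(O),\qquad \Delta_i=V-F(S_i),\qquad W_i=V-F(S_{i-1}\cup L).$$
Both $\Delta_i$ and $W_i$ are nonincreasing, and $W_i\le\Delta_{i-1}$. We may assume $\Delta_j>0$.

**Lemma 3.3 (three comparisons).** *For any $\eta$ and every $i\le j$:*

*(a) if $s_i\ge a$, then $W_i\ge e^{\gamma(\sigma_i-a)^+}\Delta_i$;*

*(b) $e^{\gamma\sigma_i}\Delta_i\le\Delta_{i-1}+Q_i(\Delta_{i-1}-W_i)$, where $Q_i=(e^{\gamma\sigma_i}-1)/\gamma$;*

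*(c) $\Delta_{i-1}-\Delta_i\ge\gamma W_i(1-e^{-\sigma_i})$.*

*Proof.* Telescoping (1) shows that, for $S\subseteq S'$ and any $A$,
$$F(A\mid S)\ge\gamma F(A\mid S'),\qquad \sum_{x\in A}F(x\mid S)\ge\gamma F(A\mid S').\tag{4}$$

Consider a run with cap $\nu$ that starts at $U_0$ with remaining allowance at least $b$ and ends at $U_1$. Suppose that for some $\kappa>0$ and $Z$, all $U\supseteq U_0$ satisfy $\sum_{x\in M}F(x\mid U)\ge\kappa(Z-F(U))$. We claim that
$$Z-F(U_1)\le e^{-\kappa(b-\nu)^+}(Z-F(U_0)).\tag{5}$$
If $F(U_1)\ge Z$, this follows from monotonicity. Otherwise $M\not\subseteq U_1$, so the run stopped by overflow, after spending more than $b-\nu$. As $M$ has cost $1$, each selected group gained at least $\kappa(Z-F(U))$ per unit cost. A step of cost $y$ therefore multiplied $Z-F(U)$ by at most $e^{-\kappa y}$, which proves (5).

We apply (5) three times, writing $S=S_{i-1}$ and using $F(S_i)\ge F(U_1)$.

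(a) Use the seed $L$. By (4) we can take $\kappa=\gamma$, $Z=V$ and $b=s_i-a$.

(b) Use the empty seed, and let $u=F(L\mid S)=\Delta_{i-1}-W_i$. By (4),
$$F(S\cup M)\ge V-F(L\mid S\cup M)\ge V-u/\gamma.$$
So we can take $\kappa=\gamma$ and $Z=V-u/\gamma$. This gives $\Delta_i-u/\gamma\le e^{-\gamma\sigma_i}(\Delta_{i-1}-u/\gamma)$, which rearranges to (b).

(c) Use the empty seed again. For $U\supseteq S$, the two parts of (4) give
$$\sum_{x\in M}F(x\mid U)\ge\gamma F(M\mid U\cup L)\ge\gamma\big(W_i-F(U\mid S\cup L)\big)\ge\gamma W_i-F(U\mid S).$$
Take $\kappa=1$ and $Z=F(S)+\gamma W_i$. ∎

We also need one elementary inequality, proved in Appendix A. Define
$$\Lambda(t)=\sum_{i\ge1}\big(1-e^{-t/2^i}\big),\qquad \Psi_\gamma(a,t)=\frac1\gamma\ln\Big(1+(e^{\gamma a}-1)e^{-t}+\gamma\Lambda(t)\Big).$$

**Lemma 3.4 (balancing the stages).** *Let $a>0$, $1\le r\le2$, $p=\lfloor\log_2(1+1/a)\rfloor$ and $t=2^{-p}r(1+a)$. Then*
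$$E:=t-a+\Psi_\gamma(a,t)+\sum_{i=1}^p\big(2^it-a+ae^{-2^it}\big)\ \ge\ 2r.$$

*Proof of Lemma 3.1.* We must show that $\gamma^{-1}\ln(V/\Delta_j)\ge 2s_j/(1+a)-\varepsilon$.

A stage with $s_i\ge2(1+a)$ increases the right side by $s_i/(1+a)$. By (a), it increases the left side by at least $s_i-2a\ge s_i/(1+a)$. Hence it suffices to treat $s_j=r(1+a)$ with $1\le r<2$, where the goal is $2r-\varepsilon$.

Consider a stage with $s_i\ge a$. By convexity, $Q_i\le e^{s_i}-1$, so (b) gives
$$\Delta_{i-1}\ge e^{-s_i}e^{\gamma\sigma_i}\Delta_i+(1-e^{-s_i})W_i.$$
Applying (a) and then Jensen's inequality, we get
$$\frac{\Delta_{i-1}}{\Delta_i}\ \ge\ e^{\gamma(\sigma_i-a)}\big(1+(e^{\gamma a}-1)e^{-s_i}\big)\ \ge\ e^{\gamma(\sigma_i-a+ae^{-s_i})}.\tag{6}$$

Now fix $h\le j$ with $s_h\ge a$, and let $\tilde\Lambda=\sum_{i<h}(1-e^{-\sigma_i})$. Summing (c) over $i<h$ gives $V\ge\Delta_{h-1}+\gamma W_h\tilde\Lambda$. By (a) and the first inequality in (6),
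$$\frac V{\Delta_h}\ge e^{\gamma(\sigma_h-a)}\big(1+(e^{\gamma a}-1)e^{-s_h}+\gamma\tilde\Lambda\big).\tag{7}$$

*Case 1: $s_j\le512$.* Take $h=j-p$, with $p$ as in Lemma 3.4, so that $s_h=t\ge a$. Multiply (7) by (6) for $h<i\le j$, take logarithms, and divide by $\gamma$. If every $\sigma_i$ were replaced by $s_i$, the resulting lower bound would be $E$.

On $y\ge0$, the maps $y\mapsto1-e^{-y}$ and $y\mapsto\gamma^{-1}\ln(b+\gamma y)$, for $b\ge1$, are 1-Lipschitz. By (3), the replacement therefore changes the bound by at most $\delta_ks_j\le\varepsilon$. Lemma 3.4 finishes this case.

*Case 2: $s_j>512$.* Here $a>1$, so
$$\sigma_j-a\ge r+(r-1)a-1\ge2r-2.$$
The seven stages before $j$ have $\sigma_i\ge3$. With $h=j$, this gives $\tilde\Lambda\ge7(1-e^{-3})>e^2-1$. Since $\gamma^{-1}\ln(1+\gamma\tilde\Lambda)\ge\ln(1+\tilde\Lambda)>2$, inequality (7) yields the bound $2r$. ∎

## 4 LIMITS OF BI-CRITERIA APPROXIMATION

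This section shows that the factor $1/2$ is necessary, and then treats larger cost factors. For $C\ge4$, let
$$\eta_C=\tfrac12\big(1+\sqrt{1-4/C}\big)$$
be the larger root of $C\eta(1-\eta)=1$. In particular, $\eta_4=1/2$.

**Theorem 4.1.** *Fix $C\ge4$, $\gamma\in(0,1]$ and a continuous function $\phi:[C,\infty)\to(0,1]$. Consider $\gamma$-approximately submodular instances whose costs differ by a factor of at most $J^2$. Suppose that on every such instance, an algorithm makes $2^{o(J)}$ value queries and, with probability at least $1/2$, outputs $G$ such that*
$$F(G_{\langle B\rangle})\ge\phi(B/K)\,\mathrm{OPT}(K)\qquad\text{for all }K>0\text{ and }B\ge CK.$$
*Then:*

*(a) every interval $[w,Cw]$ with $w\ge C$ contains a point $t$ with $\phi(t)\le1-e^{-\gamma\eta_Ct}$;*

*(b) $\phi(C)\le\gamma\,C\eta_C$;*

*(c) if $C=4$, then $\phi(4)\le0.968$.*

By (a), neither the coefficient $1/2$ nor the sign of $\varepsilon$ in Theorem 3.2 can be improved. By (c), even the single ratio at $B=4K$ for submodular $F$ is smaller than the value $1-e^{-4}>0.981$ available when the budget is known. We do not determine that single ratio exactly: it lies between $1-e^{-2}$ and $0.968$.

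The proof has two parts. Expensive groups force the sequence to leave the cheap groups early, and a hidden set prevents it from using the cheap groups well.

**Lemma 4.2 (forced early departure).** *Fix $C\ge4$, $\alpha,w>0$ and $\eta\in(\eta_C,1)$. There is a finite family of extra groups, with additive values and costs at least $w$, that has the following property. Add the family to any instance with values in $[0,1]$, and suppose that $F(G_{\langle CK\rangle})\ge\alpha\,\mathrm{OPT}(K)$ for all $K$. Then the first extra group in $G$ finishes at a time $B\le Cw$ and starts at a time $T\le\eta B$.*

*Proof.* Choose $\rho>1$ with $\theta:=C\rho\,\eta(1-\eta)<1$, and let $H=2+1/\alpha$. For $0\le i\le R$, extra group $i$ has cost $w\rho^i$ and value $H^{i+1}$. We choose $R$ below.

A set with no extra group of index at least $i$ has value at most $1+H+\dots+H^i<\alpha H^{i+1}$. So $G$ finishes such a group by time $Cw\rho^i$.

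Call an extra group a *record* if it costs more than all earlier extra groups in $G$. Let the records have costs $a_1<\dots<a_m=w\rho^R$ and finishing times $t_1<\dots<t_m$. The previous paragraph gives
$$t_1\le Cw,\qquad t_{i+1}\le C\rho\,a_i.$$
Put $v_i=1-a_i/t_i<1$, so that $v_1=T/B$. Then
$$v_{i+1}\ge\frac{t_i}{t_{i+1}}\ge\frac1{C\rho(1-v_i)}.$$
If $v_i\ge\eta$, then $C\rho\,v_i(1-v_i)\le\theta$, and hence $v_{i+1}\ge v_i/\theta$.

Suppose $v_1>\eta$. Then $\theta^{-(m-1)}<2$, which bounds $m$ independently of $R$. This contradicts $w\rho^R\le t_m\le Cw(C\rho)^{m-1}$ once $R$ is large enough. ∎

**Lemma 4.3 (hiding the good groups).** *Under the hypotheses of Theorem 4.1, for every $w>0$ there are $B\in[w,Cw]$ and $0\le T\le\min(\eta_CB,\,B-w)$ such that*
$$\phi(B/K)\min(K,1)\le1-e^{-\gamma T}\qquad\text{for all }0<K\le B/C.\tag{8}$$

*Proof.* Fix $\eta\in(\eta_C,1)$ and $\delta\in(0,1/e)$. Let $D=\gamma^{-1}\ln(1/\delta)$ and let $d$ be a large integer. Take $\lceil4^{1/\delta}Dd\rceil$ cheap groups of cost $1/d$, and let $O$ be a uniformly random set of $d$ of them. With $q=\lceil\delta d\rceil$, define
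$$z(S)=(|S\cap O|-q)^+,\qquad P(S)=(1-\gamma/d)^{|S|-z(S)},$$
$$F_O(S)=\min\big\{1-\delta,\ 1-P(S)(1-z(S)/d)\big\},\qquad \bar F(S)=\min\big\{1-\delta,\ 1-(1-\gamma/d)^{|S|}\big\}.$$

*Both functions satisfy (1).* The function $\bar F$ is submodular. For $F_O$, first ignore the truncation at $1-\delta$. A new group outside $O$ has marginal value $\gamma P(S)(1-z(S)/d)/d$, which is nonincreasing in $S$. A new group in $O$ has marginal value $\gamma P(S)/d$ or $P(S)/d$, and $P$ is nonincreasing. So (1) holds. Truncation replaces each marginal by its minimum with a nonnegative, nonincreasing function of $S$, which preserves (1).

*The functions are hard to distinguish.* Bernoulli's inequality gives $F_O\ge\bar F$, so both equal $1-\delta$ when $|S|\ge Dd$. For a fixed smaller set $S$, they differ only if $|S\cap O|>q$. This has probability at most $\binom dq4^{-q/\delta}\le2^{-d}$.

Add to both instances the family of Lemma 4.2 with $\alpha=\phi(C)$. This preserves (1). The family does not depend on $d$, so $J=\Theta(d)$ and the costs differ by a factor $O(d)$.

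Run the algorithm on the instance built from $\bar F$. By a union bound, with probability $1-o(1)$ the two instances agree on all its queries and on all prefixes of its output. Hence, for some $O$, there is an output $G$ that satisfies the guarantee for $F_O$ and whose prefixes have the same values under $\bar F$.

Let the first extra group of $G$ occupy $[T,B]$. Then $B\in[w,Cw]$ and $T\le\min(\eta B,B-w)$. Before time $B$, the value is at most $1-(1-\gamma/d)^{Td}$. On the other hand, subsets of $O$ show that $\mathrm{OPT}(K)\ge\min(K,1)-\delta-2/d$. Letting the budget increase to $B$, we obtain, for all $K<B/C$,
$$\phi(B/K)\big(\min(K,1)-\delta-2/d\big)\le1-(1-\gamma/d)^{Td}.$$
Let $d\to\infty$, and then $\delta\to0$ and $\eta\to\eta_C$, passing each time to a convergent subsequence of the pairs $(T,B)$. Continuity of $\phi$ gives (8), including its endpoint. ∎

*Proof of Theorem 4.1.* For (a), take $K=1$ in (8).

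For (b), take $w=1$ and $K=B/C\le1$. Then $\phi(C)B/C\le\gamma T\le\gamma\eta_CB$.

For (c), take $w=1.72$ and $K=B/4$. If $B\ge4$, then $T\le3.44$ gives $\phi(4)\le1-e^{-3.44}<0.968$. Otherwise
$$\phi(4)\le\frac{4(1-e^{-T})}{T+1.72}\le0.968,$$
because the tangent of slope $0.242$ gives $1-e^{-T}\le0.415+0.242\,T\le0.242\,(T+1.72)$. ∎

Algorithm 1 matches part (b) to first order in $\gamma$.

**Theorem 4.4.** *Let $F$ satisfy (1), let $C\ge4$, and run Algorithm 1 with $\eta=\eta_C$ and $\delta_k<1$. For all $B\ge CK$,*
$$F(G_{\langle B\rangle})\ge\frac{\gamma x}{1+\gamma x}\,\mathrm{OPT}(K),\qquad x=(1-\delta_k)\,\eta_C\frac BK.$$

*Proof.* Take $j$ from (2), and use the notation of Section 3 for an optimal set $O$. We claim that each stage $i\le j$ gains
$$g:=\Delta_{i-1}-\Delta_i\ge\gamma\Delta_j\,\frac{\sigma_i}{1+a}.$$

If $\sigma_i\le a$, this follows from Lemma 3.3(c). Indeed, $W_i\ge W_j\ge\Delta_j$ and $1-e^{-\sigma_i}\ge\sigma_i/(1+\sigma_i)$.

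If $\sigma_i>a$, put $u=\Delta_{i-1}-W_i$. Lemma 3.3(a) gives $u\le g-\gamma(\sigma_i-a)\Delta_i$. Since $Q_i\ge\sigma_i$, Lemma 3.3(b) gives $\gamma\Delta_i\le g/\sigma_i+u$. Eliminating $u$,
$$g\ge\gamma\Delta_i\sigma_i\Big(1-\frac a{1+\sigma_i}\Big)\ge\gamma\Delta_j\frac{\sigma_i}{1+a}.$$

Summing over $i\le j$ and using (2) and (3), we get $V-\Delta_j\ge\gamma x\Delta_j$. ∎

Let $\beta=C\eta_C=(C+\sqrt{C^2-4C})/2$. The supremum of the polynomial-time ratios at cost factor $C$ therefore lies between $\gamma\beta/(1+\gamma\beta)$ and $\gamma\beta$. For small $\gamma$, an interruptible budget of $4K$ is worth a known budget of $2K$. For large $C$, an interruptible budget of $CK$ is worth about $(C-1)K$.

## 5 APPLICATION TO LINEAR PREDICTION

For data $X\in\mathbb R^{n\times D}$ and $Y\in\mathbb R^n$, the explained variance is $F(S)=R(\emptyset)-R(S)$, where
$$R(S)=\min_w\ \tfrac1{2n}\|Y-X_Sw\|^2+\tfrac\lambda2\|w\|^2.$$
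As in Hu et al., assume that each group is whitened, so $\frac1nX_g^TX_g=I$. Let $\lambda^*$ be the smallest eigenvalue of $\frac1nX^TX$.

Theorem 3.2 applies whenever $F$ satisfies (1). However, the constant in (1) is not in general bounded below by $\lambda^*$ (Thiery and Ward, 2021). The same sequence also satisfies a spectral bound.

**Theorem 5.1.** *Let $\gamma=(\lambda^*+\lambda)/(1+\lambda)>0$, and run Algorithm 1 with $\eta=1/2$. Whenever $x:=\dfrac{B}{2(1+1/k)K}\ge2$,*
$$F(G_{\langle B\rangle})\ge\Big(1-e^{-\gamma x\,(1-2^{1-\lfloor x\rfloor})}\Big)\mathrm{OPT}(K).$$

*Proof.* We first recall the estimates behind Lemmas 3.3 and 3.4 of Hu et al. Let $b$ be the gradient of the risk at the optimal weights for $S$; it vanishes on $S$. The Hessian is at least $(\lambda^*+\lambda)I$ and has diagonal blocks $(1+\lambda)I$. Hence
$$F(A\mid S)\le\frac{\sum_{g\in A}\|b_g\|^2}{2(\lambda^*+\lambda)},\qquad F(g\mid S)\ge\frac{\|b_g\|^2}{2(1+\lambda)}.$$
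So $\sum_{g\in A}F(g\mid S)\ge\gamma F(A\mid S)$. Apart from monotonicity, this is the only property used in Lemma 3.3(a).

Take $j$ from (2), and use the notation of Section 3 for an optimal set $O$. With $a'=a+\nu\le(1+1/k)a$, we have $2s_j\ge x(1+a')$. Let $p=\lfloor x\rfloor-1$. Each stage increases $\gamma^{-1}\ln(V/\Delta_i)$ by at least $(s_i-a')^+$. The last $p$ stages therefore give
$$\frac1\gamma\ln\frac V{\Delta_j}\ge2s_j(1-2^{-p})-pa'\ge x(1-2^{-p})+a'\big(x(1-2^{-p})-p\big).$$
The last term is nonnegative, because $x\ge p+1$ and $p+1\le2^p$. ∎

The exponent is $\gamma$ at $B=4(1+1/k)K$, and its deficit from $\gamma x$ vanishes exponentially as $x$ grows. We do not know whether this deficit can be removed. Also, Theorem 4.1 concerns value oracles, and we do not claim it for explicitly given regression instances.

## References

- S. Angelopoulos, C. Dürr, S. Jin, S. Kamali and M. Renault. Online computation with untrusted advice. ITCS, 2020.
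- M. Bienkowski, J. Blikstad, J. Byrka, M. Costa, Y. Disser and A. Lutz. Incremental submodular maximization: better than greedy. arXiv:2606.28558, 2026.
- M. Chrobak, C. Kenyon, J. Noga and N. Young. Incremental medians via online bidding. *Algorithmica*, 2008.
- A. Das and D. Kempe. Submodular meets spectral. ICML, 2011.
- M. Feldman and A. Kuhnle. Bicriteria submodular maximization. arXiv:2507.10248, 2025.
- C. Harshaw, M. Feldman, J. Ward and A. Karbasi. Submodular maximization beyond non-negativity. ICML, 2019.
- H. Hu, A. Grubb, J. A. Bagnell and M. Hebert. Efficient feature group sequencing for anytime linear prediction. UAI, 2016. arXiv:1409.5495.
- Y. Kawase, H. Sumita and T. Fukunaga. Submodular maximization with uncertain knapsack capacity. arXiv:1803.02565, 2018.
- M. Klimm and M. Knaack. Maximizing a submodular function with bounded curvature under an unknown knapsack constraint. arXiv:2209.09668, 2022.
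- A. Kulik, H. Shachnai and T. Tamir. Approximations for monotone and non-monotone submodular maximization with knapsack constraints. arXiv:1101.2940, 2011.
- G. Nemhauser and L. Wolsey. Best algorithms for approximating the maximum of a submodular set function. *Mathematics of Operations Research*, 1978.
- S. Russell and S. Zilberstein. Composing real-time systems. IJCAI, 1991.
- M. Streeter and D. Golovin. An online algorithm for maximizing submodular functions. NIPS, 2008.
- M. Sviridenko. A note on maximizing a submodular set function subject to a knapsack constraint. *Operations Research Letters*, 2004.
- T. Thiery and J. Ward. Two-sided weak submodularity for matroid constrained optimization and regression. arXiv:2102.09644, 2021.

## A Additional Proof Details

This appendix proves Lemma 3.4. Write $s=r(1+a)=2^pt$.

**Reduction to $\gamma=1$.** We claim that $\Psi_\gamma(a,t)\ge\Psi_1(a,t)$ whenever $a\le1$. Put $y=e^{\gamma a-t}$ and $f(\gamma)=1-e^{-t}+y+\gamma\Lambda$, where $\Lambda=\Lambda(t)$. By subadditivity, $1-e^{-t}\le\Lambda$. So for $0\le\gamma\le1$,
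$$ff''-(f')^2=a^2y\,(1-e^{-t}+\gamma\Lambda)-2ay\Lambda-\Lambda^2\le0.$$
Thus $\ln f$ is concave and vanishes at $0$, which proves the claim.

**Elementary bounds.** Truncating the Taylor series of $1-e^{-y}$ after an even number of terms gives a lower bound for $y\ge0$. The same therefore holds for
$$\Lambda(t)=\sum_{m\ge1}\frac{(-1)^{m+1}t^m}{m!\,(2^m-1)}.$$
Two terms give $\Lambda(t)\ge t-t^2/6$, and six terms give $\Lambda(2)>1.4865$. The tangent bound $e^{-y}\ge q(1-\ln q-y)$, with $q=0.2,\,0.6,\,0.25,\,0.5$, gives
$$e^{-y}\ge0.52-0.2y,\qquad e^{-y}\ge0.9-0.6y,\qquad e^{-s}+e^{-s/2}\ge1.43-s/2.\tag{9}$$

**Case $p=0$, that is, $a>1$.** Here $s\ge2$ and $s-a\ge2r-1$. The function $\Psi_1(1,s)$ increases for $s\ge2$, since $\Lambda'(s)\ge e^{-s/2}\ge(e-1)e^{-s}$. Hence
$$\Psi_\gamma(a,s)\ge\Psi_\gamma(1,s)\ge\Psi_1(1,2)>\ln(1+0.2325+1.4865)=\ln 2.719>1.$$
So $E\ge2r$.

**Cases $p=1$ and $p=2$.** For $p=1$ we have $a\in[1/3,1]$. The inequality $e^a-1\ge ae^{a/2}$ and (9) give
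$$E\ge E_1:=\tfrac32s-2a+a(0.52-0.2s)+\ln\Big(1+\tfrac s2-\tfrac{s^2}{24}+a\big(0.9-0.3(s-a)\big)\Big).$$
For $p=2$ we have $a\in[1/7,1/3]$. The inequality $(e^a-1)e^{-t}\ge a(1-t)$ and (9) give
$$E\ge E_2:=\tfrac74s-3a+a\big(1.43-\tfrac s2\big)+\ln\Big(1+\tfrac s4-\tfrac{s^2}{96}+a\big(1-\tfrac s4\big)\Big).$$

Substitute $s=r(1+a)$. In both expressions, the polynomial part and the argument of the logarithm are concave in $a$ for fixed $r\ge1$, and concave in $r$ for fixed $a$. The arguments are positive at the corners of their $(a,r)$-rectangles, and hence throughout. So $E_p-2r$ is concave in each variable separately, and it suffices to check the corners. The values, rounded down, are:

| | $r=1$ | $r=2$ |
|---|---|---|
| $E_1$ at $a=1/3$ | 2.001 | 4.072 |
| $E_1$ at $a=1$ | 2.009 | 4.567 |
| $E_2$ at $a=1/7$ | 2.011 | 4.068 |
| $E_2$ at $a=1/3$ | 2.017 | 4.231 |

Each entry exceeds $2r$.

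**Case $p\ge3$, that is, $a\le1/7$.** Here $s\le8r/7$ and $t\le\min(2ar,\,r/7)$. Apply $\ln(1+y)\ge y-y^2/2$ with $y=\Lambda(t)+ae^{-t}\le t+a$. This gives
$$\Psi_1(a,t)\ge t+ae^{-t}-\tfrac23t^2-at-\tfrac12a^2.$$
Since $t+\sum_{i=0}^p2^it=2s=2r+2ar$, we obtain
$$\frac{E-2r}a\ge2r-\Big[t+\sum_{i=0}^p\big(1-e^{-2^it}\big)\Big]-\frac{2t^2}{3a}-\frac a2.$$
By (9), the last two terms of the sum total at most $0.57+s/2$. By $1-e^{-y}\le y$, the rest of the bracket is at most $s/2$. Therefore
$$\frac{E-2r}a\ge\frac{6r}7-0.57-\frac{4r^2}{21}-\frac1{14}.$$
The right side is concave in $r$. It exceeds $0.02$ at $r=1$ and $0.3$ at $r=2$, so it is positive on $[1,2]$. ∎
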